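# On Normalized Random Measures with Rational Predictive Structure and Their Limits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The generalized Dirichlet process lies outside the Gibbs class, yet its predictive weights have closed forms in terms of Lauricella functions. We ask how far such formulae can be simplified among homogeneous normalized random measures with independent increments (NRMIs) with non-atomic base measure. Call such a prior rational if its predictive weights are rational functions of the total mass parameter. We prove that a homogeneous NRMI is a weak limit of rational ones if and only if its Laplace exponent is injective on the right half-plane. This condition holds for generalized gamma and generalized Dirichlet processes, fails for an explicit Lévy density, and remains necessary when algebraic functions are allowed. For generalized Dirichlet processes with integer parameter, we construct rational approximations that converge exponentially fast in total variation. We also prove a sharp lower bound. After $m$ species have each been seen twice, the predictive coefficient of the base measure has degree at least $m+1$ in the total mass, for every rational prior other than the Dirichlet and normalized stable processes.

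*Key words:* Bayesian non-parametrics, Bernstein function, exchangeable random partitions, generalized Dirichlet process, species sampling models, univalent function

## 1. Introduction

Consider an exchangeable sequence $(X_n)_{n\ge1}$ in a Polish space $\mathbb X$, directed by a discrete random probability measure $\tilde P$. Suppose that the atoms of $\tilde P$ are drawn from a non-atomic law $P_0$, independently of each other and of the weights. Ties among $X_1,\dots,X_n$ split $\{1,\dots,n\}$ into blocks. The probability $p(\mathbf n)$ of a given partition with block sizes $\mathbf n=(n_1,\dots,n_k)$ is the *exchangeable partition probability function* (EPPF; Pitman, 1995). If $X_1^*,\dots,X_k^*$ are the distinct observed values, or species, then

$$
\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=w_0(\mathbf n)P_0(\cdot)+\sum_{j=1}^k w_j(\mathbf n)\delta_{X_j^*}(\cdot), \tag{1}
$$

where each weight is a ratio of two values of the EPPF. For the Dirichlet process with total mass $a$ (Ferguson, 1973), the weights are $a/(a+n)$ and $n_j/(a+n)$. Under any Gibbs-type prior (Gnedin & Pitman, 2005a), the probability $w_0$ of a new species depends on the sample only through $n$ and $k$.

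Normalized random measures with independent increments (NRMIs; Regazzini *et al.*, 2003) allow $w_0$ to depend on the frequencies, but their weights are in general ratios of integrals. The question of which NRMIs are tractable goes back to the discussion of Kingman (1975); see Lijoi *et al.* (2026) for a recent review. Building on Lijoi *et al.* (2005), Favaro *et al.* (2011) solved several species sampling problems for the generalized Dirichlet process, which normalizes a sum of $\gamma$ gamma processes. They presented it as the only non-Gibbs prior known to them with a closed-form predictive structure. Its EPPF is written as a sum of $\gamma^k$ Lauricella functions.

Here we ask how much is lost by requiring the weights in (1) to be *rational* functions of the total mass, as they are for the Dirichlet process. For homogeneous NRMIs we obtain three answers.

- An NRMI is a weak limit of rational ones exactly when its Laplace exponent is injective on the right half-plane. Allowing algebraic functions yields no further limits within the class (proposition 3).
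- For integer $\gamma\ge2$, the generalized Dirichlet process is not rational. It is nevertheless within total variation distance $Cae^{-cd}$ of a rational NRMI specified by one polynomial of degree at most $d$, for all large $d$ (propositions 2 and 4).
- Rational weights of bounded degree occur only for the Dirichlet and normalized stable processes. For every other rational NRMI the degree grows at least linearly along samples made of pairs, and we find its exact minimum on these samples (proposition 5).

Some related constructions are known. Finite formulae for non-Gibbs partitions arise from regenerative compositions (Gnedin & Pitman, 2005b) and hierarchical priors (Camerlenghi *et al.*, 2019; Bassetti *et al.*, 2020), which in general are not NRMIs. The differential equation we use is classical for martingale limits of Markov branching processes (Athreya & Ney, 1972, chapter III), and these supply a first family of examples. The link between holomorphic differential equations and injectivity belongs to Loewner theory, developed for Bernstein functions by Gumenyuk *et al.* (2022a,b). We know of no earlier description of the limits of rational NRMIs, or of a lower bound on their degree.

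Section 2 recalls homogeneous NRMIs and gives a criterion for rationality. Section 3 states the main results, and section 4 works out an example. All proofs are in the Appendix.

## 2. Homogeneous NRMIs

Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(1,s)\rho(\mathrm ds)<\infty$. We call

$$
\psi(u)=\int_0^\infty(1-e^{-us})\rho(\mathrm ds)
$$

an *exponent*. It is an increasing concave bijection of $(0,\infty)$, and it extends to a holomorphic map of $\mathbb H=\{u\in\mathbb C:\operatorname{Re}u>0\}$ into itself.

Fix a non-atomic $P_0$. For $a>0$, let $\tilde\xi$ be the completely random measure (CRM) whose jumps and locations form a Poisson process with intensity $a\rho(\mathrm ds)P_0(\mathrm dx)$. The law of the homogeneous NRMI $\tilde P=\tilde\xi/\tilde\xi(\mathbb X)$ is denoted by $\mathscr Q(\psi,a)$. All NRMIs below are of this form. Note that $\mathscr Q(c\psi(b\,\cdot),a)=\mathscr Q(\psi,ca)$ for $b,c>0$. With $\tau_r=(-1)^{r-1}\psi^{(r)}$, the EPPF is (Pitman, 2003; James *et al.*, 2009)

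$$
p(\mathbf n;a)=\frac{a^k}{(n-1)!}\int_0^\infty u^{n-1}e^{-a\psi(u)}\prod_{j=1}^k\tau_{n_j}(u)\,\mathrm du. \tag{2}
$$

**Definition 1**
*An exponent is of* rational type *if $a\mapsto p(\mathbf n;a)$ is a rational function for every $\mathbf n$. It is of* algebraic type *if the single function $a\mapsto p(2;a)=\mathbb P(X_1=X_2)$ is algebraic.*

Rational type is equivalent to rationality of all the weights in (1), and it implies algebraic type. Both properties are preserved when $\psi$ is multiplied by a positive constant.

Define the *generator* $g$ of $\psi$ by

$$
u\psi'(u)=g(\psi(u)),\qquad u>0. \tag{3}
$$

It determines $\psi$ up to a rescaling of $u$, and concavity gives $0<g(x)\le x$. Define also $h_r$ by $h_r(\psi(u))=u^r\tau_r(u)$. Applying $u\,\mathrm d/\mathrm du$ to this identity gives

$$
h_1=g,\qquad h_{r+1}=rh_r-gh_r'. \tag{4}
$$

Write $\mathcal L[\varphi](a)=\int_0^\infty e^{-ax}\varphi(x)\,\mathrm dx$ and $F_{\mathbf n}=g^{-1}\prod_jh_{n_j}$, where $g^{-1}=1/g$. The substitution $x=\psi(u)$ in (2) yields

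$$
p(\mathbf n;a)=\frac{a^k}{(n-1)!}\mathcal L[F_{\mathbf n}](a),\qquad
w_0(\mathbf n;a)=\frac an\,\frac{\mathcal L[gF_{\mathbf n}](a)}{\mathcal L[F_{\mathbf n}](a)}. \tag{5}
$$

An *exponential polynomial* is a finite sum $\sum_\lambda P_\lambda(x)e^{\lambda x}$ with non-zero polynomials $P_\lambda$. We call the distinct complex numbers $\lambda$ its *rates*.

**Proposition 1**
*For an exponent $\psi$, the following are equivalent:*

(i) *$\psi$ is of rational type;*

(ii) *$\mathbb P(X_1=X_2)$ is a rational function of $a$;*

(iii) *the generator of $\psi$ is an exponential polynomial.*

We say that $\psi$ has a *polynomial generator of degree $d$* if $g(x)=G(e^{-\delta x})$, with $\delta>0$ and $G$ a polynomial of degree $d$. In this case (4) gives $F_{\mathbf n}(x)=\sum_{i=0}^{d(n-1)}c_i(\mathbf n)e^{-i\delta x}$, so that

$$
p(\mathbf n;a)=\frac{a^k}{(n-1)!}\sum_{i=0}^{d(n-1)}\frac{c_i(\mathbf n)}{a+i\delta}. \tag{6}
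$$

The coefficients are found by multiplying and differentiating polynomials. The law of the number of species, the conditional law of the number of new species and the discovery probabilities are finite sums of EPPF values or of their ratios. Hence they are rational in $a$ as well.

*Example 1.* The *gamma* exponents $c\log(1+bu)$ give Dirichlet processes and have generator $c(1-e^{-x/c})$. The *stable* exponents $cu^\sigma$, with $0<\sigma<1$, have generator $\sigma x$. The *Linnik* exponent $\log(1+u^\sigma)$ has generator $\sigma(1-e^{-x})$. It gives a normalized stable process whose base measure is a Dirichlet process, so its rationality also follows from the theory of hierarchical priors.

## 3. NRMIs with rational predictive structure

We first locate the rational NRMIs relative to Gibbs-type priors and to the generalized Dirichlet process. For $\gamma\in\mathbb N$, the latter has exponent

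$$
f_\gamma(u)=\sum_{l=1}^\gamma\log(1+u/l).
$$

**Proposition 2**

(i) *Let $c_1,\dots,c_d\ge0$ satisfy $0<\sum_l lc_l\le1$. Then $g(x)=\sum_{l=1}^dc_l(1-e^{-lx})$ is the generator of an exponent.*

(ii) *If $\psi$ is of rational type and $\mathscr Q(\psi,a)$ is of Gibbs type for some $a$, then $\psi$ is a gamma or stable exponent.*

(iii) *For integer $\gamma\ge2$, the exponent $f_\gamma$ is not of algebraic type.*

When $\sum_l lc_l=1$, part (i) is the classical branching construction. The function $e^{-\psi}$ is then the Laplace transform of the martingale limit of a population in which each individual produces $l$ further individuals at rate $c_l$.

Thus adding gamma exponents with different scales, as in $f_\gamma$, destroys rationality, whereas averaging their generators preserves it. The generators in (i) are all concave, however, and an arbitrary exponential polynomial need not be a generator at all. Our main result determines how much of the class of homogeneous NRMIs can be reached.

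**Proposition 3**
*Let $\psi$ be an exponent and fix $a>0$. The following are equivalent:*

(i) *$\psi$ is injective on $\mathbb H$;*

(ii) *$\mathscr Q(\psi_i,a)\to\mathscr Q(\psi,a)$ weakly for some sequence of exponents $\psi_i$ with polynomial generators;*

(iii) *$\mathscr Q(\psi_i,a)\to\mathscr Q(\psi,a)$ weakly for some sequence of exponents $\psi_i$ of algebraic type.*

*Under* (i), *one sequence in* (ii) *works for all $a$. Its generators $G_i(e^{-\delta_ix})$ can be chosen with $\delta_i\in\mathbb Q$ and $G_i\in\mathbb Q[z]$.*

Rational type lies between the requirements in (ii) and (iii), so it gives the same limits. Weak convergence here is equivalent to convergence of every value of the EPPF (lemma 1). Under (i), therefore, all predictive weights converge too. For rational $a$, the approximating weights are rational numbers.

*Example 2.* Suppose that $\rho(\mathrm ds)=\kappa(s)s^{-1}\mathrm ds$ with $\kappa$ non-increasing. Then

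$$
u\psi'(u)=\int_0^\infty(1-e^{-us})\,(-\mathrm d\kappa(s))
$$

has positive real part on $\mathbb H$. Hence $w\mapsto\psi(e^w)$ is injective on the strip $|\operatorname{Im}w|<\pi/2$, by (T2) in the Appendix, and (i) holds. This covers generalized gamma processes and all superpositions of gamma processes. It also covers generalized Dirichlet processes with any real $\gamma>0$, since

$$
\kappa(s)=\frac{1-e^{-\gamma s}}{s}\cdot\frac{s}{e^s-1}
$$

is a product of positive decreasing functions.

*Example 3.* Let $\rho(\mathrm ds)=(1+2s^3)e^{-s}s^{-1}\mathrm ds$, which adds finitely many jumps to a gamma CRM. Then

$$
\psi'(u)=(1+u)^{-1}+12(1+u)^{-4}
$$

vanishes at $u=12^{1/3}e^{\mathrm i\pi/3}-1\in\mathbb H$, so (i) fails. Consequently, for each $a$ there are $n$ and $\varepsilon>0$ such that no NRMI of algebraic type, whatever its total mass, reproduces the law of the partition of $n$ observations to within $\varepsilon$ in total variation.

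For the generalized Dirichlet process, the approximation holds in a much stronger sense.

**Proposition 4**
*Let $\gamma\in\mathbb N$. There are positive constants $C,c,d_0$, depending only on $\gamma$, with the following property. For every integer $d\ge d_0$ there is an exponent $\psi_d$, with a polynomial generator of degree at most $d$, such that*

$$
\sup_B\big|\mathscr Q(\psi_d,a)(B)-\mathscr Q(f_\gamma,a)(B)\big|\le Ca\,e^{-cd}\qquad\text{for all }a>0,
$$

*where $B$ ranges over measurable sets of probability measures on $\mathbb X$.*

The same bound follows for the joint law of $\tilde P$ and the whole sequence $(X_n)_{n\ge1}$. For fixed $a$ and $\gamma$, formula (6) with $d=O(\log(1/\varepsilon))$ therefore reproduces the partition law of the generalized Dirichlet process to within $\varepsilon$, simultaneously for all sample sizes.

One might hope to go further and keep the degree of the weights bounded as the sample grows. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. We apply it to $w_0/a$, the coefficient of the base measure $aP_0$ in (1).

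**Proposition 5**
*Let $\psi$ be of rational type and let $m\ge1$. Let $D_m$ be the degree of $a\mapsto w_0(\mathbf n;a)/a$ for $\mathbf n=(2,\dots,2)$ with $m$ entries. If $\psi$ is a gamma or stable exponent, then $D_m=1$. Otherwise*

$$
D_m\ge m+1.
$$

*Equality holds for every $m$ when $\psi(u)=\log(1+u^\sigma)$ with $0<\sigma<1$.*

In particular, every non-Gibbs rational NRMI has a predictive coefficient of degree greater than $n/2$ at each even sample size $n$.

## 4. Illustration

Let $W$ be the principal branch of the Lambert function, so that $W(u)e^{W(u)}=u$. It is a Bernstein function (Pakes, 2011), and hence

$$
\psi(u)=\log(1+W(u))
$$

is an exponent. From $uW'=W/(1+W)$ we obtain $g=z(1-z)$, where $z=e^{-x}$. This generator is not monotone, so it lies outside the family in proposition 2(i). Recursion (4) becomes

$$
h_r=z(1-z)^rQ_{r-1}(z),\qquad Q_0=1,\qquad Q_r=\{r+(r+1)z\}Q_{r-1}+z^2Q_{r-1}'.
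$$

Thus $Q_1=1+2z$, $Q_2=2+7z+8z^2$ and $Q_3=6+29z+59z^2+48z^3$. Let $(b)_j=b(b+1)\cdots(b+j-1)$. The identity $\mathcal L[z^i(1-z)^j]=j!/(a+i)_{j+1}$ then gives Table 1. Its entries, weighted by the numbers of partitions, add up to $(a+1)_6$.

**Table 1.** *The EPPF of four observations for $\psi=\log(1+W)$*

| $\mathbf n$ | Number of partitions | $(a+1)_6\,p(\mathbf n;a)$ |
|---|---|---|
| $(4)$ | 1 | $142a^3+966a^2+1764a+720$ |
| $(3,1)$ | 4 | $a^2(17a^2+95a+118)$ |
| $(2,2)$ | 3 | $a^2(9a^2+51a+62)$ |
| $(2,1,1)$ | 6 | $a^3(a+1)(3a+10)$ |
| $(1,1,1,1)$ | 1 | $a^4(a+1)(a+2)$ |

The two samples with $k=2$ give different probabilities of a new species:

$$
w_0(3,1;a)=\frac{a(a+1)}{(a+7)(a+8)}\cdot\frac{17a^2+140a+272}{17a^2+95a+118},
$$

$$
w_0(2,2;a)=\frac{a(a+1)}{(a+7)(a+8)}\cdot\frac{9a^2+75a+144}{9a^2+51a+62}.
$$

For a sample of $n$ distinct values, on the other hand,

$$
w_0(1,\dots,1;a)=\frac{a(a+n-1)}{(a+2n-1)(a+2n)}.
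$$

The degree stays bounded along these samples. Hence the pairs in proposition 5 cannot be replaced by singletons.

## Appendix

### Bernstein functions and complex analysis

Write $S_\beta=\{u\ne0:|\arg u|<\beta\}$. We use the following standard facts.

**(T1)** A Bernstein function is a non-negative function on $(0,\infty)$ with completely monotone derivative. The class is closed under positive linear combinations, composition and finite pointwise limits. Exponents are exactly the Bernstein functions with $\psi(0+)=0$, $\psi(\infty)=\infty$ and $\psi(u)=o(u)$ at infinity (Schilling *et al.*, 2012, chapter 3).

**(T2)** A holomorphic function whose derivative has positive real part on a convex set is injective there, because each difference quotient is an average of the derivative. This is the Noshiro–Warschawski criterion.

**(T3)** Let $K\subset\mathbb C$ be compact with connected complement. A function continuous on $K$ and holomorphic in its interior is a uniform limit of polynomials (Mergelyan; Rudin, 1987, theorem 20.5). If it is holomorphic near $K$, the error of best approximation in degree $d$ is $O(e^{-cd})$ for some $c>0$ (Bernstein–Walsh; Ransford, 1995, section 6.3). If $K$ and the function are symmetric under conjugation, the polynomials may be taken real, by replacing $Q(z)$ with $\{Q(z)+\overline{Q(\bar z)}\}/2$.

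**(T4)** If a quotient of entire functions of order at most one is entire, it has order at most one. An entire function of order at most one that is bounded on the sides of an angle of opening less than $\pi$ is bounded inside it (Phragmén–Lindelöf). See Levin (1996, lectures 2 and 6).

**(T5)** For large $a$, the Laplace transform of an exponential polynomial is a rational function vanishing at infinity, whose poles are exactly the rates. By partial fractions, every rational function vanishing at infinity arises in this way.

We also need an inversion formula. Let $\pi/2<\omega<\omega'\le\pi$, and let $\mathcal C$ be the boundary of $S_\omega$, oriented upwards. Suppose that $\varphi$ is holomorphic on $S_{\omega'}$ and real on $(0,\infty)$. Suppose also that $|\varphi(u)|\le C\max(|u|^{-b_1},|u|^{-b_2})$ for $|\arg u|\le\omega$, where $b_1,b_2\in(0,1)$. Then, for $v>0$,

$$
\varphi(v)=\int_0^\infty e^{-vs}\,\mathcal I[\varphi](s)\,\mathrm ds,\qquad
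\mathcal I[\varphi](s)=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{us}\varphi(u)\,\mathrm du\in\mathbb R. \tag{7}
$$

Indeed, Fubini's theorem turns the first integral into $(2\pi\mathrm i)^{-1}\int_{\mathcal C}\varphi(u)(v-u)^{-1}\mathrm du$, and Cauchy's formula applies on closing the contour to the right.

### Three lemmas

**Lemma 1**
*Let $\psi_i$ and $\psi$ be exponents and fix $a>0$.*

(a) *$\mathscr Q(\psi_i,a)\to\mathscr Q(\psi,a)$ weakly if and only if the EPPFs converge pointwise to that of $\mathscr Q(\psi,a)$.*

(b) *This convergence holds if $\psi_i\to\psi$ pointwise on $(0,\infty)$.*

(c) *If it holds, there are $b_i>0$ such that $\psi_i(b_i\,\cdot)\to\psi$ pointwise along a subsequence.*

*Proof.* Weak convergence is equivalent to convergence in law of the integrals of bounded continuous functions (Kallenberg, 2017, chapter 4). All the random measures have mean $P_0$, so $\mathbb E|\int\varphi\,\mathrm d\tilde P_i|\le\|\varphi\|_{L^1(P_0)}$. By approximation in $L^1(P_0)$, weak convergence is therefore equivalent to convergence in law of $(\tilde P_i(A_1),\dots,\tilde P_i(A_k))$ for all disjoint Borel sets. Part (b) follows from the continuity theorem for Laplace transforms.

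The moment $\mathbb E\prod_j\tilde P_i(A_j)^{n_j}$ is a polynomial of degree at most $n$ in $P_0(A_1),\dots,P_0(A_k)$. Its coefficients are fixed linear combinations of EPPF values, and the coefficient of $\prod_jP_0(A_j)$ is the EPPF at $\mathbf n$. As $P_0$ is non-atomic, the arguments fill a simplex with non-empty interior. This proves (a).

For (c), rescale the argument so that $\psi_i(1)=1$. Concavity gives $\min(1,u)\le\psi_i(u)\le\max(1,u)$, so a subsequence converges pointwise to a Bernstein function $\psi_*$ with $\psi_*(1)=1$. Partition $\mathbb X$ into $A_1,A_2$ with $P_0(A_j)=1/2$. The pairs $(\tilde\xi_i(A_1),\tilde\xi_i(A_2))$ converge in law on $[0,\infty]^2$ to independent variables $T_1,T_2$ with Laplace transform $e^{-a\psi_*/2}$.

If $\psi_*(0+)>0$, the event $\{T_1<\infty=T_2\}$ has positive probability. If $\psi_*$ is bounded, so has $\{T_1=0<T_2\}$. Either event lies in the open set $\{t_1<\varepsilon t_2\}$ for every $\varepsilon>0$. The portmanteau theorem would then give $\mathbb P(\tilde P(A_1)=0)>0$, which is false.

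So $\psi_*$ is unbounded and vanishes at zero. The corresponding CRM, which might include a multiple of $P_0$ as drift, has total mass in $(0,\infty)$, and its normalization has law $\mathscr Q(\psi,a)$. This law is carried by discrete measures. Hence the drift is zero and $\psi_*$ is an exponent, with Lévy measure $\rho_*$, say.

Consider the points $\tilde P(\{x\})/\tilde P(A_2)$, where $x$ runs over the atoms in $A_1$. They form a Cox process on $(0,\infty)$, directed by $B\mapsto(a/2)\rho(\tilde\xi(A_2)B)$. The law of a Cox process determines that of its directing measure (Last & Penrose, 2017, chapter 13). The latter law is therefore carried both by the dilations of $(a/2)\rho$ and by those of $(a/2)\rho_*$. These two $\sigma$-compact sets must intersect, so $\psi=\psi_*(b\,\cdot)$ for some $b>0$. ∎

Applied to a constant sequence, part (c) shows that $\mathscr Q(\psi,a)$ determines $a\psi$ up to a rescaling of the argument.

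**Lemma 2**
*If $\psi$ is of algebraic type, its generator extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and $\psi$ is injective on $\mathbb H$.*

*Proof.* By (5), $\mathcal L[g](a)=\{1-p(2;a)\}/a^2$. This function is analytic, algebraic and tends to zero at infinity. For large $a$ it therefore has a convergent Puiseux expansion $\sum_{j\ge1}b_ja^{-j/N}$, with $|b_j|\le C^j$. The series

$$
\sum_{j\ge1}\frac{b_j\,x^{j/N-1}}{\Gamma(j/N)}
$$

converges locally uniformly on $\mathbb C\setminus(-\infty,0]$. Termwise integration shows that it has the same Laplace transform as $g$ for large $a$, so it extends $g$.

Since $\psi(\mathbb H)\subset\mathbb H$, the function $\Psi(w)=\psi(e^w)$ solves $\Psi'=g(\Psi)$ throughout the strip $|\operatorname{Im}w|<\pi/2$. Suppose that $\Psi(w_1)=\Psi(w_1+T)$ with $T\ne0$. By uniqueness of solutions and the identity theorem, $\Psi(w+T)=\Psi(w)$ whenever both points lie in the strip.

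A real $T$ contradicts the strict monotonicity of $\psi$. Otherwise $0<|\operatorname{Im}T|<\pi$, and the translates of the strip by multiples of $T$ cover $\mathbb C$. Periodicity then extends $\Psi$ to an entire function, consistently because the strip is convex. This function has positive real part, so it is constant, a contradiction. ∎

The next lemma is the key step of both constructions. It shows that complete monotonicity survives a uniformly small complex perturbation of the differential equation of a stable exponent.

**Lemma 3**
*For each $\omega\in(\pi/2,\pi)$ there is $c_\omega\in(0,1/2]$ with the following property. Suppose that*

$$
\tfrac12\le\sigma<1,\qquad 0<\varepsilon\le c_\omega(1-\sigma),\qquad(\sigma+\varepsilon)\omega<\beta<\pi.
$$

*Let $q$ be holomorphic on $S_\beta$ and real on $(0,\infty)$, with $|q-\sigma|\le\varepsilon$. Then the problem*

$$
u\zeta'(u)=\zeta(u)\,q(\zeta(u)),\qquad\zeta(1)=1,
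$$

*has a holomorphic solution $\zeta:S_{\omega'}\to S_\beta$ for some $\omega'>\omega$. It satisfies*

$$
|\log\zeta(u)-\sigma\log u|\le\varepsilon|\log u|, \tag{8}
$$

*and its restriction to $(0,\infty)$ is an exponent.*

*Proof.* Put $M=\sigma+\varepsilon$ and $\eta=1-\sigma$. The function $\chi\mapsto q(e^\chi)$ is holomorphic and bounded by $M$ on the strip $|\operatorname{Im}\chi|<\beta$. Hence $\chi'=q(e^\chi)$, $\chi(0)=0$, has a real solution on all of $\mathbb R$.

Around each real $t$, Picard iteration extends this solution holomorphically to the disc of radius $\beta/M$, with values in the disc of radius $\beta$ about $\chi(t)$. Two such extensions agree on the intersection of their discs, which is convex and, if non-empty, meets $\mathbb R$. So $\chi$ is holomorphic on $|\operatorname{Im}w|<\beta/M$, where $|\operatorname{Im}\chi|<\beta$ and $|\chi'-\sigma|\le\varepsilon$.

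Set $\zeta(u)=e^{\chi(\log u)}$ and $\omega'=\min(\pi,\beta/M)$. Integrating $\chi'-\sigma$ along a segment gives (8). It follows that $|\zeta'(u)|\le C\max(|u|^{-\eta-\varepsilon},|u|^{-\eta+\varepsilon})$. Since $\eta\pm\varepsilon\in(0,3/4]$, formula (7) applies to $\zeta'$. We show that $\mathcal I[\zeta']$ is positive.

Fix $s>0$ and let $\zeta_s(u)=\zeta(u/s)/\zeta(1/s)$. Then $\mathcal I[\zeta'](s)=\zeta(1/s)\,\mathcal I[\zeta_s'](1)$. We have $\zeta_s(1)=1$ and $|u\zeta_s'/\zeta_s-\sigma|\le\varepsilon$, with $\varepsilon/\sigma\le2\varepsilon\le1/2$. Therefore

$$
\zeta_s'(u)=\sigma u^{-\eta}e^{\Delta(u)},\qquad|\Delta(u)|\le\varepsilon\ell(u),\qquad\ell(u)=4+|\log u|.
$$

In particular, $|e^\Delta-1|\le\varepsilon\ell e^{\ell/4}$. Hankel's formula gives $\mathcal I[u^{-\eta}](1)=1/\Gamma(\eta)\ge\eta$. Thus

$$
\mathcal I[\zeta_s'](1)\ge\frac\eta2-C_\omega\varepsilon,\qquad
C_\omega=\frac1{2\pi}\int_{\mathcal C}|e^u|\max(1,|u|^{-1/2})\,\ell(u)e^{\ell(u)/4}\,|\mathrm du|<\infty.
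$$

With $c_\omega=\min\{1/2,1/(4C_\omega)\}$, this lower bound is positive for every $s$. Hence $\zeta'$ is completely monotone. The remaining conditions in (T1) follow from (8), because $0<\sigma-\varepsilon<\sigma+\varepsilon<1$. ∎

### Proof of proposition 1

Clearly (i) implies (ii). Under (ii), $\mathcal L[g](a)=\{1-p(2;a)\}/a^2$ is rational and vanishes at infinity. Then (T5) and uniqueness of Laplace transforms give (iii).

Assume (iii). By (4), $h_{r+1}/g=rh_r/g-h_r'$, so by induction every $h_r/g$ is an exponential polynomial. Hence so is $F_{\mathbf n}$, and $\mathcal L[F_{\mathbf n}]$ is rational for large $a$. By (5), this transform converges absolutely for every $a>0$. It is therefore analytic on $(0,\infty)$ and equals the same rational function there. ∎

### Proof of proposition 2

(i) Put $\sigma=\sum_l lc_l$. The function $g$ is positive and bounded on $(0,\infty)$, and $g(x)=\sigma x+O(x^2)$ at zero. So

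$$
\Phi(x)=x^{1/\sigma}\exp\int_0^x\Big\{\frac1{g(t)}-\frac1{\sigma t}\Big\}\mathrm dt
$$

is an increasing bijection of $(0,\infty)$. Its inverse $\psi$ solves (3) and is $O(\log u)$ at infinity.

The flow of $\dot V=g(V)$ is $V_t(x)=\psi(e^t\Phi(x))$. As $g$ is Lipschitz, Euler's method shows that $V_t$, for $t>0$, is the limit of the $N$-fold iterates of the Bernstein function $x+tg(x)/N$. By (T1), $V_t$ is a Bernstein function. So is $\psi(u)=\lim_{t\to\infty}V_t(e^{-\sigma t}u^\sigma)$, which is therefore an exponent.

(ii) A homogeneous NRMI of Gibbs type is a Dirichlet or normalized generalized gamma process, the latter including the stable case (Gnedin & Pitman, 2005a; Lijoi *et al.*, 2008; see Favaro *et al.*, 2011, section 3). By the remark after lemma 1, it suffices to exclude $\psi(u)=c\{(1+bu)^\sigma-1\}$ with $0<\sigma<1$. Its generator is

$$
\sigma c\{(1+x/c)-(1+x/c)^{1-1/\sigma}\}.
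$$

This expression is unbounded as $x\downarrow-c$, so the generator has no entire extension.

(iii) Suppose that $f=f_\gamma$ is of algebraic type. Since $f$ maps the upper half-plane into itself, lemma 2 shows that $uf'(u)=g(f(u))$ holds there. Now $f$ continues holomorphically from above across $(-2,-1)$, with imaginary part $\pi$ on that interval. The equation therefore persists near the interval.

The derivative $f'(u)=\sum_l(u+l)^{-1}$ changes sign on $(-2,-1)$, so it vanishes at some $u_0$. Then $g(f(u_0))=0$, and uniqueness for $y'=g(y)/u$ at $u_0$ forces $f$ to be constant. This is a contradiction. ∎

### Proof of proposition 3

Proposition 1 shows that (ii) implies (iii).

Assume (iii). By lemmas 1(c) and 2, $\psi$ is the pointwise limit on $(0,\infty)$ of injective holomorphic maps from $\mathbb H$ to $\mathbb H$. Such maps form a normal family, so the convergence is locally uniform on $\mathbb H$. As $\psi$ is not constant, Hurwitz's theorem gives (i).

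Now assume (i). Fix $t>0$ and a rational $\sigma\in[1/2,1)$. Choose $\omega\in(\pi/2,\pi)$ and $\beta$ with $\sigma\omega<\beta<\pi/2$, and let $\Sigma$ be the closure of $S_\beta$ in $\mathbb C$.

*Step 1: regularization.* Define the Bernstein functions

$$
f_0(v)=\psi\Big(t+\frac v{1+tv}\Big)-\psi(t),\qquad f(v)=f_0(v)+\theta\log(1+v).
$$

We claim that, for all small $\theta>0$, $f$ is injective on $\Sigma$ and $f'$ has no zero there.

The Möbius map inside $\psi$ sends $\Sigma\cup\{\infty\}$ to a compact subset of $\mathbb H$. So $f_0$ is holomorphic and injective near $\Sigma\cup\{\infty\}$. At infinity, $f_0(v)=L-c/v+O(v^{-2})$ with $L,c>0$. Since $\beta<\pi/2$, there is $R$ such that $\operatorname{Re}\{vf_0'(v)\}>0$ on $\Sigma_R=\Sigma\cap\{|v|\ge R\}$.

The same inequality holds for $f$, whatever $\theta>0$. By (T2) in the variable $\log v$, the function $f$ is injective on $\Sigma_R$, and $f'\ne0$ there. On the rest of $\Sigma$, $f_0'$ is bounded away from zero, so $f'\ne0$ for small $\theta$.

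Suppose that injectivity fails along a sequence $\theta_i\to0$, at pairs $v_i\ne v_i'$. Pass to a subsequence with limits $v,v'$ in $\Sigma\cup\{\infty\}$.

- If both limits are finite, then $f_0(v)=f_0(v')$, so $v=v'$. The vanishing difference quotients then converge to $f_0'(v)\ne0$, which is impossible.
- If both are infinite, we contradict injectivity on $\Sigma_R$.
- If $v=\infty$ and $v'$ is finite, then $f_0(v')=\lim\{f_0(v_i)+\theta_i\log(1+v_i)\}$ is real and at least $L$. Since $f_0(\overline{v'})=f_0(v')$, injectivity forces $v'$ to be real. But $f_0<L$ on $[0,\infty)$.

This proves the claim. Fix such a $\theta$.

*Step 2: polynomial approximation.* The imaginary part of $f$ is bounded on $\Sigma$, and its real part tends to $+\infty$ at infinity. Choose a rational $\delta>0$ with $\delta|\operatorname{Im}f|<\pi$ on $\Sigma$. Then $z(v)=e^{-\delta f(v)}$, with $z(\infty)=0$, is a continuous injection of $\Sigma\cup\{\infty\}$ into $\mathbb C$. Its image $K$ is a closed Jordan domain with interior $z(S_\beta)$. Define $H$ on $K$ by

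$$
H(z(v))=\frac{vf'(v)}{1-z(v)}, \tag{9}
$$

with the limiting values $H(1)=1/\delta$ and $H(0)=\theta$.

The function $H$ is continuous and zero-free on $K$, holomorphic inside, and symmetric under conjugation. Take $\varepsilon>0$ small enough for lemma 3. By (T3), there is a real polynomial $Q$ with $|Q/H-1|<\varepsilon$ on $K$. A small perturbation makes its coefficients rational.

*Step 3: construction of the exponent.* Apply lemma 3 to

$$
q(v)=\sigma\,\frac{Q(z(v))}{H(z(v))}, \tag{10}
$$

and put $\hat\psi=f\circ\zeta$. This is a composition of exponents, hence an exponent. By (9) and (10),

$$
u\hat\psi'(u)=\zeta f'(\zeta)q(\zeta)=\sigma\big(1-e^{-\delta\hat\psi(u)}\big)\,Q\big(e^{-\delta\hat\psi(u)}\big).
$$

So $\hat\psi$ has a polynomial generator, with $G(z)=\sigma(1-z)Q(z)\in\mathbb Q[z]$.

*Step 4: passage to the limit.* Carry out the construction along sequences $t\to0$ and $\sigma\to1$, choosing $\theta\to0$ and $\varepsilon\to0$ as small as required. Then $f\to\psi$ locally uniformly on $(0,\infty)$, and $\zeta(u)\to u$ by (8). Hence $\hat\psi\to\psi$ pointwise, and lemma 1(b) gives (ii) for every $a$. ∎

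### Proof of proposition 4

Write $f=f_\gamma$, and let $\rho$ be its Lévy measure. Constants depend only on $\gamma$ and may change from line to line.

*Step 1: construction.* Let $z(v)=e^{-f(v)/\gamma}$. For large $|v|$,

$$
z(v)=(\gamma!)^{1/\gamma}\,v^{-1}\prod_{l=1}^\gamma(1+l/v)^{-1/\gamma},
$$

so $z$ extends holomorphically to infinity, with a simple zero there. On $\overline{\mathbb H}$ we have $\operatorname{Re}f'>0$ and $|\operatorname{Im}f|<\gamma\pi/2$. By (T2), $z$ is injective on the compact set $\overline{\mathbb H}\cup\{\infty\}$. It is also locally injective at each point of this set, and hence injective on a neighbourhood of it in the Riemann sphere.

Fix $\pi/2<\omega<\beta<\pi$ such that this neighbourhood contains $\overline{S_\beta}\cup\{\infty\}$. Let $K$ be the image of the latter set, a closed Jordan domain. The function $H$ defined by (9) is now holomorphic near $K$ and has no zero on $K$.

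Apply (T3) to $\{H(z)-H(0)\}/z$, and note that $|z(v)|\le C\min(1,|v|^{-1})$ on $S_\beta$. We obtain a real polynomial $Q$ of degree at most $d-1$ with

$$
\Big|\frac{Q(z(v))}{H(z(v))}-1\Big|\le\varepsilon\min(1,|v|^{-1})\quad(v\in S_\beta),\qquad\varepsilon=Ce^{-cd}. \tag{11}
$$

Set $\eta=\varepsilon/c_\omega$ and $\sigma=1-\eta$, and take $d$ so large that $\eta\le1/8$. Since $\sigma+\varepsilon<1$, lemma 3 applies to the function $q$ in (10). The exponent $\psi_d=\sigma^{-1}f\circ\zeta$ satisfies

$$
u\psi_d'=\big(1-e^{-\sigma\psi_d/\gamma}\big)\,Q\big(e^{-\sigma\psi_d/\gamma}\big).
$$

Thus it has a polynomial generator of degree at most $d$.

*Step 2: comparison of the exponents.* Put $\Lambda(v)=vf'(v)=\sum_lv/(l+v)$ and $\mu(v)=\min(|v|,|v|^{-1})$. On $S_\beta$,

$$
|\Lambda(v)|\le C\min(1,|v|),\qquad|v\Lambda'(v)|\le C\mu(v).
$$

Let $|\arg u|\le\omega$. By (8), $|\log\zeta(u)-\log u|\le2\eta|\log u|\le|\log u|/4$. The segment from $\log u$ to $\log\zeta(u)$ lies in the strip $|\operatorname{Im}w|<\beta$, and each point $w$ on it satisfies $\mu(e^w)\le C\mu(u)^{3/4}$. Since $u\psi_d'=\Lambda(\zeta)q(\zeta)/\sigma$, (11) gives

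$$
\begin{aligned}
|u\psi_d'(u)-uf'(u)|
&\le|\Lambda(\zeta)|\,|q(\zeta)/\sigma-1|+|\Lambda(\zeta)-\Lambda(u)|\\
&\le C\eta(1+|\log u|)\mu(u)^{3/4}\le C\eta\,\mu(u)^{1/2}.
\end{aligned}
$$

So $\varphi=\psi_d'-f'$ satisfies $|\varphi(u)|\le C\eta\min(|u|^{-1/2},|u|^{-3/2})$.

*Step 3: comparison of the priors.* Let $\rho_d$ be the Lévy measure of $\psi_d$. By (7) and uniqueness of Laplace transforms, $s(\rho_d-\rho)(\mathrm ds)=\mathcal I[\varphi](s)\,\mathrm ds$.

The bound $|\varphi|\le C\eta|u|^{-1/2}$ gives $|\mathcal I[\varphi](s)|\le C\eta s^{-1/2}$. Cauchy's theorem gives $\int_{\mathcal C}\varphi=0$, so we may replace $e^{us}$ in (7) by $e^{us}-1$. On $\mathcal C$, the modulus of the latter is at most $\min(2,|u|s)$. The bound $|\varphi|\le C\eta|u|^{-3/2}$ then gives $|\mathcal I[\varphi](s)|\le C\eta s^{1/2}$. Therefore the total variation norm satisfies

$$
\|\rho_d-\rho\|\le C\eta\int_0^\infty\min(s^{1/2},s^{-1/2})\frac{\mathrm ds}s\le Ce^{-cd}.
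$$

Construct the two CRMs from a common Poisson process of intensity $a(\rho\wedge\rho_d)\otimes P_0$ and two independent remainders. Both remainders are empty with probability $\exp(-a\|\rho_d-\rho\|)\ge1-Cae^{-cd}$. On that event the normalized measures coincide. ∎

### Proof of proposition 5

By proposition 1, $g$ is an exponential polynomial, and $g(0)=0$. Put $y=1-g'$. By (4), $h_2=gy$, so $y>0$ on $(0,\infty)$. By (5), $D_m$ is the degree of

$$
R=\frac{\mathcal L[gF]}{\mathcal L[F]},\qquad F=g^{m-1}y^m.
$$

*Step 1: behaviour at the origin.* Let $N_0$ be the order of vanishing of $F$ at zero. Expanding both transforms at infinity gives

$$
\kappa:=\lim_{a\to\infty}aR(a)=(N_0+1)g'(0).
$$

We claim that $\kappa\le2m$. Recall that $0\le g'(0)\le1$. If $g'(0)=0$, then $\kappa=0$. If $0<g'(0)<1$, then $N_0=m-1$ and $\kappa<m$.

If $g'(0)=1$, then $1/g(x)=1/x+O(1)$ at zero. By (3), $\psi(u)\sim cu$ as $u\to0$, with $c\in(0,\infty)$. Now $y(\psi(u))=u\tau_2(u)/\tau_1(u)$, where $\tau_1(0+)=c$ and $\tau_2(0+)>0$. Hence the zero of $y$ at the origin is simple, and $\kappa=N_0+1=2m$. This proves the claim.

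*Step 2: complex zeros.* Write $R=B/A$ in lowest terms, with $A$ monic. Since $R$ vanishes at infinity, $A$ has degree $D=D_m$ and $B$ has degree at most $D-1$. The coefficient of $a^{D-1}$ in $B$ is $\kappa$.

Let $\partial=\mathrm d/\mathrm dx$. Since $A\mathcal L[gF]=B\mathcal L[F]$, integration by parts shows that the Laplace transform of $A(\partial)(gF)-B(\partial)F$ is a polynomial. It also vanishes at infinity, so

$$
A(\partial)(gF)=B(\partial)F\qquad\text{on }\mathbb C. \tag{12}
$$

Assume from now on that $D\le m$. Let $x_0\in\mathbb C$ be a zero of $y$ of order $l$, so that $g'(x_0)=1$. Let $N\ge m\ge D$ be the order of $F$ at $x_0$.

If $g(x_0)\ne0$, the left side of (12) has order exactly $N-D$ at $x_0$, while the right side has order at least $N-D+1$. Hence $g$ vanishes at $x_0$, with a simple zero, and $N=m-1+ml$. Comparing the coefficients of $(x-x_0)^{N+1-D}$ in (12) gives $N+1=\kappa$. Thus $m(1+l)\le2m$, and $l=1$.

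So every zero of $y$ is simple and is a zero of $g$. Consequently $E=g/y$ is entire.

*Step 3: every rate of $g$ is a rate of $y$.* A term $P(x)e^{\lambda x}$ of $g$ with $\lambda\ne0$ contributes the non-zero term $-(P'+\lambda P)e^{\lambda x}$ to $y$. It remains to show that zero is a rate of $y$.

Since $y>0$ and $\int_0^xy\le x$, the transform $\mathcal L[y]$ converges for all $a>0$, and equals its rational expression there. If zero were not a rate, this expression would be finite at $a=0$. Monotone convergence would give $c_0:=\int_0^\infty y<\infty$, and so $g(x)\ge x-c_0$. By (3), $\{\psi(u)-c_0\}/u$ would be non-decreasing. It is positive for large $u$, which contradicts $\psi(u)=o(u)$.

*Step 4: identification of $g$.* For all but finitely many directions $\vartheta$, a unique rate $\lambda$ of $y$ maximizes $\operatorname{Re}(\lambda e^{\mathrm i\vartheta})$. Far along the corresponding ray, $|y(x)|\ge c|e^{\lambda x}|$ for some $c>0$. By step 3, $|g(x)|\le C|x|^J|e^{\lambda x}|$ there, where $J$ is the largest degree of a polynomial coefficient of $g$. Thus $E=O(|x|^J)$ on each such ray.

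Choose three of these rays that divide the plane into angles of opening less than $\pi$. Subtract from $E$ its Taylor terms of degree less than $J$, and divide by $x^J$. By (T4), the resulting entire function is bounded in all three angles, and hence constant. So $E$ is a polynomial.

If $g$ has a term $P(x)e^{\lambda x}$ with $\lambda\ne0$, then $g=E(1-g')$ gives $P=-E(P'+\lambda P)$. Comparing degrees shows that $E$ is a constant $c$, necessarily positive. Then $g'=1-g/c$ and $g=c(1-e^{-x/c})$, so $\psi$ is a gamma exponent.

Otherwise $g$ is a polynomial with $0<g(x)\le x$ and $g'<1$ on $(0,\infty)$. Then $g=\sigma x$ with $0<\sigma<1$, and $\psi$ is stable. This proves the lower bound.

*Step 5: the stated values.* For the gamma and stable exponents of example 1, $w_0/a$ equals $c/(ca+2m)$ and $\sigma/(2a)$, respectively. Both have degree one.

For the Linnik exponent, with $z=e^{-x}$,

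$$
F=\sigma^{m-1}(1-z)^{m-1}(1-\sigma z)^m.
$$

Thus $F$ and $gF$ are polynomials in $z$ of degrees $2m-1$ and $2m$. It follows that $\mathcal L[F]=U(a)/(a)_{2m}$ and $\mathcal L[gF]=V(a)/(a)_{2m+1}$ for polynomials $U$ and $V$. As $F$ has order $m-1$ at $x=0$, its transform is asymptotic to a non-zero multiple of $a^{-m}$, so $U$ has degree $m$. Hence $R=V/\{(a+2m)U\}$, which vanishes at infinity, has degree at most $m+1$. The lower bound gives equality. ∎
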